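# THE IMPLICIT FUNCTIONS OF STRONGLY B-DIFFERENTIABLE EQUATIONS

Claude

*Autonomous unpublished manuscript*

In this paper we determine which functions are produced by Robinson's nonsmooth implicit-function theorem when both partial B-derivatives are strong. If the unknown may lie in any Banach space, the components of these implicit functions are exactly the functions that are semismooth at the base point (uniformly over directions, in infinite dimensions). The reason is that each such function is locally a positively homogeneous Lipschitzian function of its argument and of auxiliary variables having strong derivative zero. We prove that $k$ real auxiliary variables suffice for all functions with modulus of semismoothness $O(\omega)$ if and only if $\int_0^1\omega(t)^k\,dt/t<\infty$. Thus one variable suffices for semismoothness of any positive order, while for some semismooth function on $\mathbf R^2$ no finite number does. Convex functions on $\mathbf R^n$ need only finitely many.

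As an application we show that a function from $\mathbf R^n$ to $\mathbf R^m$ that vanishes at the origin is strongly semismooth there exactly when it is locally a linear image of the projection of $(y,\|y\|^2,0)$ on a closed convex cone in $\mathbf R^{n+m+2}$.

*Key words.* Implicit function, strong B-derivative, strong approximation, semismooth function, generalized equation.

## 1. Introduction

This paper identifies the functions that can be defined implicitly by strongly B-differentiable equations. Robinson [18, Corollary 3.4] proved that if $F(x,y)$ is Lipschitzian in $y$ and has partial B-derivatives, the one in $x$ being strong and having a Lipschitzian inverse, then $F(x,y)=0$ defines a Lipschitzian, B-differentiable function $x(y)$. He also showed that the B-derivative of $x(\cdot)$ can fail to be strong even when both partial B-derivatives of $F$ are strong. In his example $x(y)=T(\Phi(y))$, with $T$ a piecewise linear homeomorphism and $\Phi$ a quadratic map. It is natural to ask exactly how much of the strong differentiability of $F$ survives in $x(\cdot)$.

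The answer is semismoothness. Every such implicit function is semismooth at the base point. Conversely, every function between Banach spaces that is semismooth there, in the sense of Definition 2.1, is a component of such an implicit function. The equation can be given the form of Robinson's example, with $T$ positively homogeneous and $\Phi$ strongly Fréchet differentiable. We deduce this from a local representation

$$h(y)=\gamma(y,r(y)),\tag{1.1}$$

in which $\gamma$ is positively homogeneous and Lipschitzian, and $r$ has value zero and strong derivative zero at the origin.

Most of the work concerns the dimension of the space in which $r$ takes its values. We show that dimension $k$ suffices for all functions with modulus of semismoothness $O(\omega)$ precisely when

$$\int_0^1\omega(t)^k\,\frac{dt}{t}<\infty.\tag{1.2}$$

If (1.2) holds, each such function from $\mathbf R^n$ to $\mathbf R^m$ can be obtained from $n+k+m$ scalar equations. If it fails, some such function on $\mathbf R^2$ cannot be obtained from $k$ equations. There is even a semismooth function on $\mathbf R^2$ that cannot be obtained from finitely many. For strong semismoothness the result is especially simple: that property is equivalent to $h(y)=\gamma(y,\|y\|^2)$. All these statements are local, and the derivatives are taken at a single base point.

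Robinson's theorem has been extended in several directions, notably by Dontchev [5] and by Dontchev and Rockafellar [6]. Those papers transfer properties from an approximating problem to the original one.

Semismoothness was introduced by Mifflin [15] and extended to vector functions by Qi and Sun [17]. Sun [20], Pang, Sun, and Sun [16], Gowda [10], and Kruse [12] gave conditions under which it passes to inverse or implicit functions. Gfrerer and Outrata [8], [9] developed a version for multifunctions and applied it to solution maps. Bolte, Daniilidis, and Lewis [3] proved that locally Lipschitzian semialgebraic functions are semismooth of some positive order.

The work closest to ours is that of Shapiro [19], who studied compositions of a positively homogeneous convex function with a smooth map vanishing at the base point, and in particular their semismoothness. The easy implication in our characterization is a variant of his observation and of the implicit-function results just cited. To our knowledge, the converse and the criterion (1.2) are new.

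Some of our tools have well-known antecedents. The counting in §4 is in the spirit of the work of Vitushkin [21] and of Kolmogorov and Tikhomirov [11] on superpositions. We combine it with an elementary square-function estimate of the kind studied by Dorronsoro [7]. Lemma 5.1 is a conic version of a device that Azagra, Le Gruyer, and Mudarra [2] used to prove Kirszbraun's theorem.

There are four further sections. In §2 we give the definitions and relate (1.1) to implicit functions. In §3 we construct representations, and in §4 we show that (1.2) cannot be weakened. In §5 we apply the results to generalized equations over convex cones.

## 2. Semismoothness and representability

This section introduces three classes of functions and proves the elementary relations among them. All spaces are real normed linear spaces, and products carry the sum norm unless we say otherwise. We translate base points and base values to the origin. Thus $h$ always denotes a function from a neighborhood of $0$ in $Y$ to $Z$, with $h(0)=0$. "Homogeneous" means positively homogeneous of degree one.

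Following [18], we write $r\approx0$ if for each $\epsilon>0$ the function $r$ is Lipschitzian with modulus $\epsilon$ on some neighborhood of the origin. The function $h$ is *B-differentiable* if there is a homogeneous $Dh:Y\to Z$ such that the remainder

$$\rho(y)=h(y)-Dh(y)$$

is $o(\|y\|)$. The B-derivative is *strong* if $\rho\approx0$. If $h$ is Lipschitzian near the origin with modulus $\lambda$, then $Dh$ has the same modulus on $Y$.

We obtain semismoothness by imposing the inequality in the definition of $\rho\approx0$ only on pairs of points lying on a common ray.

**DEFINITION 2.1.** Let $h$ be Lipschitzian near the origin and B-differentiable. For small $t>0$ its *modulus of semismoothness* is

$$\mu_h(t)=\sup\left\{\frac{\|\rho(b\theta)-\rho(a\theta)\|}{b-a}\ :\ \|\theta\|=1,\ 0\le a<b\le t\right\}.$$

We call $h$ *semismooth* if $\mu_h(t)\to0$ as $t\downarrow0$, and *semismooth of order* $p>0$ if $\mu_h(t)=O(t^p)$. Order one is called *strong* semismoothness.

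Several inequivalent notions of semismoothness are used in infinite dimensions, and we always mean this one. In finite dimensions it is the usual notion, with the usual orders, by [17, Theorem 2.3] and the following proposition. Here $\partial h$ is Clarke's generalized Jacobian.

**PROPOSITION 2.2.** *If $Y=\mathbf R^n$ and $Z=\mathbf R^m$ in Definition 2.1, then for small $t$*

$$\mu_h(t)=\sup\{\|Vy-Dh(y)\|/\|y\|\ :\ 0<\|y\|<t,\ V\in\partial h(y)\}.$$

PROOF. Suppose $h$ is differentiable at $y$, with $0<\|y\|<t$. Then $h'(y)y-Dh(y)$ is the derivative of $a\mapsto\rho(ay)$ at $a=1$, so its norm is at most $\mu_h(t)\|y\|$. Taking limits and convex combinations gives the same bound for each $V\in\partial h(y)$, at every $y$ with $0<\|y\|<t$.

Conversely, let $0<a<b<t$. By the mean-value theorem [4, Proposition 2.6.5], $[\rho(b\theta)-\rho(a\theta)]/(b-a)$ is a convex combination of vectors $V\theta-Dh(\theta)$ with $V\in\partial h(c\theta)$ and $a\le c\le b$. This gives the opposite inequality, the cases $a=0$ and $b=t$ following by continuity. ■

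**DEFINITION 2.3.** The function $h$ is *representable over* a space $E$ if (1.1) holds near the origin, where $\gamma:Y\times E\to Z$ is homogeneous and Lipschitzian, and $r$ takes values in $E$ with $r(0)=0$ and $r\approx0$.

A Lipschitzian function with a strong B-derivative is representable over $Z$: take $r=\rho$ and $\gamma(y,w)=Dh(y)+w$. Also, representability over $E$ is preserved under composition from the left with any homogeneous Lipschitzian function.

**PROPOSITION 2.4.** (a) *A representable function is semismooth. In fact, if $\gamma$ has Lipschitz modulus $\Lambda$, then $\mu_h(t)\le3\Lambda\mu_r(t)$ for small $t$.*

(b) *If $h_1$ and $h_2$ are representable over $E_1$ and $E_2$, then $(h_1,h_2)$ and $h_2\circ h_1$, when defined, are representable over $E_1\times E_2$.*

PROOF. In (a), $h$ is Lipschitzian near the origin and has B-derivative $\gamma(\cdot,0)$. Fix a unit vector $\theta$ and put $w_a=r(a\theta)/a$. For $0<a<b\le t$ we have $\|w_b\|\le\mu_r(t)$ and

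$$a\|w_b-w_a\|\le\|r(b\theta)-r(a\theta)\|+(b-a)\|w_b\|\le2(b-a)\mu_r(t).$$

The assertion now follows from the identity

$$\rho(b\theta)-\rho(a\theta)=(b-a)[\gamma(\theta,w_b)-\gamma(\theta,0)]+a[\gamma(\theta,w_b)-\gamma(\theta,w_a)].$$

In (b), the case of the pair is immediate. For the composition we have

$$h_2(h_1(y))=\gamma_2\big(\gamma_1(y,r_1(y)),\,r_2(h_1(y))\big),$$

and $r_2\circ h_1\approx0$ because $h_1$ is Lipschitzian near the origin. ■

We next describe the equations to be studied.

**DEFINITION 2.5.** Let $X$ be a Banach space, and let $F$ map a neighborhood of the origin in $X\times Y$ into a space $W$, with $F(0,0)=0$. The equation $F(x,y)=0$ is *admissible* if

$$F(x,y)=f(x)+g(y)+R(x,y),$$

where $f$ is a homogeneous bijection of $X$ onto $W$ with Lipschitzian inverse, $g$ is homogeneous and Lipschitzian, and $R\approx0$.

These are the hypotheses of [18, Corollary 3.4], together with the requirement that the partial B-derivative $g$ be strong as well. By that corollary an admissible equation has, for $y$ near $0$, a locally unique solution $x(y)$, which is Lipschitzian and satisfies $x(0)=0$. Without the extra requirement our question would be trivial, since $x-h(y)=0$ would produce any Lipschitzian B-differentiable $h$. By a *component* of $x(\cdot)$ we mean its image under a continuous linear map.

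**PROPOSITION 2.6.** (a) *The implicit function of an admissible equation is representable over $W$, and so are its components.*

(b) *If $Y$, $E$, and $Z$ are Banach spaces and $h$ is representable over $E$, then $h$ is a component of the implicit function of an admissible equation with $X=W=Y\times E\times Z$.*

PROOF. For (a), put $r(y)=R(x(y),y)$. Then $r\approx0$ and $x(y)=f^{-1}(-g(y)-r(y))$.

For (b), put

$$T(x_1,x_2,x_3)=(x_1,x_2,x_3+\gamma(x_1,x_2)),\qquad\Phi(y)=(y,r(y),0).$$

The map $T$ is a homogeneous Lipschitzian bijection, whose inverse is obtained by changing the sign of $\gamma$. Hence $T^{-1}(x)-\Phi(y)=0$ is admissible, and its solution is $(y,r(y),h(y))$. ■

## 3. Representation results

Here we prove the converse of Proposition 2.4(a). We begin with a lemma on homogeneous extension and a lemma on curves. Then we prove the main representation theorem, draw two corollaries, and treat convex functions.

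Let $S$ be the unit sphere of $Y$. Suppose $h$ is B-differentiable, and Lipschitzian with modulus $\lambda$ on the closed ball of radius $e^{-s_0}$. Put

$$u(s,\theta)=e^s\rho(e^{-s}\theta)\qquad(s\ge s_0,\ \theta\in S).$$

For $s_0\le s\le s'$ we have

$$\begin{aligned}\|u(s,\theta)\|&\le\mu_h(e^{-s}),\\ \|u(s,\theta)-u(s',\theta)\|&\le2\mu_h(e^{-s})(s'-s),\\ \|u(s,\theta)-u(s,\theta')\|&\le2\lambda\|\theta-\theta'\|.\end{aligned}\tag{3.1}$$

The first and third inequalities are immediate. For the second, write $t=e^{-s}$ and $t'=e^{-s'}$. The difference equals $[\rho(t\theta)-\rho(t'\theta)]/t-(1-t'/t)u(s',\theta)$, and $1-t'/t\le s'-s$.

Call $v:[0,\infty)\to E$ a *null curve* if it is $C^1$ and both $v(s)$ and $v'(s)$ tend to zero as $s\to\infty$. For such a curve define

$$c_v(0)=0,\qquad c_v(t)=t\,v(-\log t)\quad(0<t\le1).$$

Since $c_v'(t)=(v-v')(-\log t)$, the function $c_v$ is $C^1$ on $[0,1]$ with $c_v'(0)=0$. Therefore $c_v(\|\cdot\|)\approx0$.

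**LEMMA 3.1.** *Let $\Gamma:S\times E\to Z$ be bounded and Lipschitzian, and suppose that for some $\kappa$ it vanishes whenever its second argument has norm at least $\kappa$. Put $\gamma_0(0,w)=0$ and*

$$\gamma_0(y,w)=\|y\|\,\Gamma(y/\|y\|,\,w/\|y\|)\qquad(y\ne0).$$

(a) *The function $\gamma_0$ is homogeneous and Lipschitzian.*

(b) *If $v$ is a null curve and $\Gamma(\theta,v(s))=u(s,\theta)$ for all $\theta\in S$ and all large $s$, then near the origin $h(y)=\gamma(y,c_v(\|y\|))$, where $\gamma(y,w)=Dh(y)+\gamma_0(y,w)$.*

PROOF. Homogeneity and (b) follow by substitution. Let $\Gamma$ have bound $M$ and Lipschitz modulus $\Lambda$. In comparing the values of $\gamma_0$ at $(y,w)$ and $(y',w')$ we may suppose that $\gamma_0(y',w')\neq0$, so that $y'\ne0$ and $\|w'\|\le\kappa\|y'\|$. If $y=0$, the values differ by at most $M\|y-y'\|$. Otherwise, with $t=\|y\|$ and $t'=\|y'\|$,

$$t\|y/t-y'/t'\|\le2\|y-y'\|,\qquad t\|w/t-w'/t'\|\le\|w-w'\|+\kappa\|y-y'\|.$$

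The values then differ by at most $(M+2\Lambda+\kappa\Lambda)\|y-y'\|+\Lambda\|w-w'\|$. ■

To find $\Gamma$ we need a null curve that does not return too close to its earlier positions.

**LEMMA 3.2.** *Let $a_0\ge a_1\ge\cdots$ be positive numbers tending to zero. Suppose either that $E=\ell_2$, or that $E=\mathbf R^k$ with $k\ge1$ and $\sum a_j^k<\infty$. Then there is a null curve $v$ in $E$ such that*

$$\|v(s')-v(s)\|\ge a_{\lfloor s\rfloor}\min\{1,s'-s\}\qquad(0\le s\le s').\tag{3.2}$$

PROOF. For $E=\ell_2$, choose a $C^1$ function $\psi$ supported in $[-1,4]$, nonincreasing on $[0,\infty)$, with $\psi(\sigma)=3-\sigma$ on $[0,2]$. Let the $j$th coordinate of $v(s)$ be $a_j\psi(s-j)$ for $j\ge0$. This is a null curve, and the coordinate $j=\lfloor s\rfloor$ yields (3.2).

Now let $E=\mathbf R^k$. Since $v$ may be multiplied by a constant, we can use the $\ell_1$ norm and assume $a_0\le1$. We first construct a polygonal curve and then smooth it.

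For $l\ge0$ let $N_l$ be the number of $j$ with $2^{-l-1}<a_j\le2^{-l}$. Then $\sum N_l2^{-lk}<\infty$. Choose positive $\epsilon_l$ tending to zero so slowly that $\sum N_l2^{-lk}\epsilon_l^{1-k}<\infty$. Let $q_l=\lceil\epsilon_l2^l\rceil$, and let $p_l$ be the least even integer greater than $N_lq_l^{1-k}$. Then $p_l\ge2$, and

$$q_l2^{-l}\to0,\qquad\sum_lp_l2^{-l}\le\sum_l\big(N_l2^{-lk}\epsilon_l^{1-k}+2^{1-l}\big)<\infty.\tag{3.3}$$

The grid $\{0,\dots,q_l-1\}^{k-1}$ has a path of unit steps that starts at the origin and visits each point exactly once. (For $k=1$ the grid is a point.) Follow this path in the layers $x_1=0,\dots,p_l-1$ of $\mathbf Z^k$, alternately forward and backward, and after each layer take one step in the positive $x_1$ direction. As $p_l$ is even, this gives a path without self-intersections from $0$ to $(p_l,0,\dots,0)$. It has $p_lq_l^{k-1}>N_l$ steps. Scale it by $2^{-l}$, translate it along the first axis by $-\sum_{i\ge l}p_i2^{-i}$, and call the result $P_l$.

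The paths $P_0,P_1,\dots$ join end to end without other intersections, and by (3.3) they converge to the origin. Let $v_0$ traverse them, covering the $j$th step at constant speed during $[j,j+1]$, and let $b_j$ be the length of that step. The $b_j$ decrease to zero, and $b_{j+1}\ge b_j/2$. Also $b_j\ge a_j$, because each $P_l$ has at least $N_l$ steps. We claim that

$$\|v_0(s')-v_0(s)\|\ge\tfrac12b_{\lfloor s\rfloor}\min\{1,s'-s\}\qquad(s\le s').\tag{3.4}$$

Let step $\lfloor s\rfloor$ belong to $P_l$. If step $\lfloor s'\rfloor$ belongs to $P_i$ with $i\ge l+2$, the first coordinates of the two points differ by at least $p_{l+1}2^{-l-1}\ge2^{-l}$. Otherwise both points lie on $P_l\cup P_{l+1}$. This path runs along the edges of a cubic lattice of mesh $2^{-l-1}$, at speed at least $2^{-l-1}$. If the points are on the same edge or on consecutive edges, their distance equals the length of the path between them. If not, they are on disjoint edges and their distance is at least the mesh. This proves (3.4).

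Put $v_1(s)=8\int_s^{s+1/8}v_0(\sigma)\,d\sigma$. This is a null curve, and $\|v_1(s)-v_0(s)\|\le b_{\lfloor s\rfloor}/16$. Write $b=b_{\lfloor s\rfloor}$. If $s'-s\ge1/2$, then (3.4) gives

$$\|v_1(s')-v_1(s)\|\ge b/4-b/8=b/8.$$

If $0\le s'-s<1/2$, the interval $[s,s'+1/8]$ is covered by steps $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$. Their directions are equal or lie along different axes, so some linear functional of norm one takes the value $1$ on both directions. During these steps that functional increases along $v_0$ at rate at least $b/2$. Averaging gives $\|v_1(s')-v_1(s)\|\ge b(s'-s)/2$. Hence $v=8v_1$ satisfies (3.2). ■

By a *modulus* we mean a positive nondecreasing function $\omega$ on $(0,1]$ with $\omega(t)\to0$ as $t\downarrow0$. We can now prove the main representation theorem.

**THEOREM 3.3.** *Let $\omega$ be a modulus. Suppose either that $E=\ell_2$, or that $E=\mathbf R^k$ and (1.2) holds. There is a $C^1$ curve $c:[0,1]\to E$, with $c(0)=c'(0)=0$, having the following property. For any normed spaces $Y$ and $Z$ and any semismooth $h$ with $\mu_h=O(\omega)$, there is a homogeneous Lipschitzian $\gamma:Y\times E\to Z$ such that near the origin*

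$$h(y)=\gamma(y,c(\|y\|)).$$

*In particular, $h$ is representable over $E$.*

PROOF. Put $a_0=\omega(1)$ and $a_j=\omega(e^{1-j})$ for $j\ge1$. By monotonicity, (1.2) is equivalent to $\sum a_j^k<\infty$. Take any null curve $v$ satisfying (3.2), and let $c=c_v$.

Given $h$, choose $C$ and an integer $J\ge\max\{1,s_0+1\}$ such that $\mu_h(t)\le C\omega(t)$ for $t\le e^{1-J}$. For $j\ge J$ let $I_j=(j-1,j+1)$, and put

$$u_j(s,\theta)=\begin{cases}(1-|s-j|)\,u(s,\theta),&s\in I_j,\\0,&s\in\mathbf R\setminus I_j.\end{cases}$$

Then $\sum_{j\ge J}u_j(s,\theta)=u(s,\theta)$ for $s\ge J$. By (3.1), $u_j$ is bounded by $Ca_j$, and it is Lipschitzian with modulus $3Ca_j$ in $s$ and $2\lambda$ in $\theta$.

The curve $v$ is one-to-one, so we can define $\sigma_j(v(s))$ to be the point of $[j-1,j+1]$ nearest to $s$. If $s<s'$ give different values, then $s<j+1$, and (3.2) yields

$$|\sigma_j(v(s'))-\sigma_j(v(s))|\le\min\{2,s'-s\}\le(2/a_j)\|v(s')-v(s)\|.$$

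A real Lipschitzian function on a subset of a metric space extends to the whole space with the same modulus [14]. Extend $\sigma_j$ to $E$ in this way, and define

$$\chi_j(w)=\max\{0,\ 1-(2/a_j)\operatorname{dist}(w,v(I_j))\},$$

$$\Gamma(\theta,w)=\sum_{j\ge J}\chi_j(w)\,u_j(\sigma_j(w),\theta).$$

If $i\ge j+3$, then by (3.2) the sets $v(I_i)$ and $v(I_j)$ are at distance at least $a_j\ge(a_i+a_j)/2$, and therefore $\chi_i\chi_j=0$. Thus at most three terms of the sum are nonzero at any point. Each term is bounded by $Ca_0$, and is Lipschitzian with modulus $8C$ in $w$ and $2\lambda$ in $\theta$. At most six terms enter when two points are compared, so $\Gamma$ is bounded and Lipschitzian. It vanishes for large $\|w\|$ because $v$ is bounded.

Finally, let $w=v(s)$ with $s\ge J$. If $s\in I_j$, then $\chi_j(w)=1$ and $\sigma_j(w)=s$. If $s\notin I_j$, then $\sigma_j(w)$ is an endpoint of $I_j$, where $u_j$ vanishes. In either case the $j$th term equals $u_j(s,\theta)$. Hence $\Gamma(\theta,v(s))=u(s,\theta)$, and Lemma 3.1 completes the proof. ■

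The first corollary answers the question posed in §1.

**COROLLARY 3.4.** *If $Y$ and $Z$ are Banach spaces, the following are equivalent:*

(a) *$h$ is semismooth.*

(b) *$h$ is representable over $\ell_2$.*

(c) *Near the origin, $h$ is a component of the implicit function of an admissible equation.*

PROOF. To obtain (b) from (a), apply Theorem 3.3 with $\omega(t)=t+\mu_h(\min\{t,t_0\})$ for a small $t_0>0$. Propositions 2.6 and 2.4 show that (b) implies (c) and that (c) implies (a). ■

**COROLLARY 3.5.** *Let $p>0$. The function $h$ is semismooth of order $p$ if and only if there is a homogeneous Lipschitzian $\gamma:Y\times\mathbf R\to Z$ such that near the origin*

$$h(y)=\gamma(y,\|y\|^{1+p}).$$

PROOF. For $r(y)=\|y\|^{1+p}$ we have $\mu_r(t)\le(1+p)t^p$, so sufficiency follows from Proposition 2.4(a).

For necessity take $\omega(t)=t^p$ and $E=\mathbf R$ in the proof of Theorem 3.3. Then $a_{\lfloor s\rfloor}\le e^{2p}e^{-ps}$, while

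$$e^{-ps}-e^{-ps'}\ge(1-e^{-p})e^{-ps}\min\{1,s'-s\}\qquad(s\le s').$$

Hence $v(s)=Me^{-ps}$ satisfies (3.2) for large $M$. It gives $c(t)=Mt^{1+p}$, and $M$ can be absorbed in $\gamma$. ■

By [3], this corollary applies, for some $p$, to every locally Lipschitzian semialgebraic function. For convex functions we can obtain finite dimension with no assumption on $\mu_h$. We use a case of Assouad's embedding theorem [1]: for each $n\ge1$ there are $N$, $C_1$, and $\Psi:[0,1]\to\mathbf R^N$ such that

$$|a-a'|^{1/n}\le\|\Psi(a)-\Psi(a')\|\le C_1|a-a'|^{1/n}.\tag{3.5}$$

By scaling and translation we can replace $[0,1]$ by any interval $[0,M_0]$ and arrange that $\Psi(0)=0$.

**THEOREM 3.6.** *For each $n$ there is an integer $k$ such that every real convex function $h$ on a neighborhood of the origin in $\mathbf R^n$, with $h(0)=0$, is representable over $\mathbf R^k$.*

PROOF. We use Euclidean norms, and $C$ denotes constants independent of $s$, $s'$, and $\theta$. The function $h$ is Lipschitzian near the origin and B-differentiable, and after rescaling $y$ we can take $s_0=-1$. By convexity $u(s,\theta)$ decreases to zero as $s\to\infty$. Let $\bar u(s)$ be its mean over $S$, and for $s\le s'$ put

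$$d(s,s')=\max_{\theta\in S}\,[u(s,\theta)-u(s',\theta)].$$

The function in brackets lies between $0$ and $2\lambda$ and has Lipschitz modulus $4\lambda$. It is therefore at least $d/2$ on a spherical cap of radius $d/(8\lambda)$. Integration gives

$$d(s,s')\le C[\bar u(s)-\bar u(s')]^{1/n}.\tag{3.6}$$

The numbers $\beta_j=\bar u(j-1)-\bar u(j)$, $j\ge0$, are nonnegative and summable. Define

$$b(s)=\sum_{j\ge0}\frac{\beta_j+2^{-j}}{\cosh(s-j)},\qquad M(s)=\int_s^\infty b(\sigma)\,d\sigma.$$

The function $b$ is positive, integrable, and $C^1$. It tends to zero, it satisfies $|b'|\le b$, and $b\ge\beta_j/\cosh1$ on $[j-1,j+1]$.

Suppose $0\le s\le s'\le s+1$, and let $j=\lfloor s\rfloor$. The function $\tau\mapsto u(\log\tau,\theta)=\tau h(\theta/\tau)-Dh(\theta)$ is convex and nonincreasing. Its mean slope on $[e^s,e^{s'}]$ is therefore no larger in absolute value than that on $[e^{j-1},e^j]$. With (3.6) this yields

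$$d(s,s')\le C(s'-s)\,d(j-1,j)\le C(s'-s)\,b(s)^{1/n}.\tag{3.7}$$

Suppose instead that $s\ge0$ and $s'\ge s+1$. Summing the $\beta_j$ for which $[j-1,j]$ meets $(s,s')$, and then using $|b'|\le b$, we get

$$\bar u(s)-\bar u(s')\le C\int_{s-1}^{s'+1}b\le C\int_s^{s'}b.$$

Thus in this case

$$d(s,s')\le C[M(s)-M(s')]^{1/n}.\tag{3.8}$$

Take $\Psi$ as in (3.5) on $[0,M(0)]$, with $\Psi(0)=0$. For $\epsilon\in(0,1)$ put

$$v_1(s)=\frac1\epsilon\int_s^{s+\epsilon}\Psi(M(\sigma))\,d\sigma,\qquad v_2(s)=b(s)^{1/n}(\cos s,\sin s).$$

Both $\|v_1(s)-\Psi(M(s))\|$ and $\epsilon\|v_1'(s)\|$ are at most $C_1(e\epsilon b(s))^{1/n}$. It follows that $v=(v_1,v_2)$ is a null curve in $\mathbf R^{N+2}$.

If $s'\ge s+1$, then $b(s)$ and $b(s')$ are at most $e[M(s)-M(s')]$. Choosing $\epsilon$ with $2C_1(e^2\epsilon)^{1/n}\le1/2$, we obtain

$$\|v_1(s)-v_1(s')\|\ge\tfrac12[M(s)-M(s')]^{1/n}.$$

If $s\le s'\le s+1$, then

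$$\|v_2(s)-v_2(s')\|\ge b(s)^{1/n}\sin(s'-s)\ge\tfrac12b(s)^{1/n}(s'-s).$$

By (3.7) and (3.8), $d(s,s')\le C\|v(s)-v(s')\|$ in both cases. Hence $(\theta,v(s))\mapsto u(s,\theta)$ is a well-defined real Lipschitzian function. Extend it to $S\times\mathbf R^{N+2}$, and multiply it by a compactly supported Lipschitzian function of the second variable that equals $1$ on the range of $v$. Lemma 3.1 now applies, with $k=N+2$. ■

By Proposition 2.4(b), any function from $\mathbf R^n$ to $\mathbf R^m$ whose coordinates are differences of convex functions is then also representable over a finite-dimensional space.

## 4. Sharpness of the integral condition

In Theorem 3.3 the auxiliary variables depend only on $\|y\|$. One might hope to use fewer of them by letting them depend on the direction of $y$ and on $h$. We show here that this does not weaken the requirement (1.2).

The argument has two steps. A count shows that suitable oscillating functions force the auxiliary variables to visit many small cubes. On each of these cubes the outer function must be far from affine, and for a Lipschitzian function the total volume of such cubes is finite.

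Fix a $C^\infty$ function $\varphi:\mathbf R\to[0,1]$ with support in $(0,1)$ and $\varphi(1/2)=1$.

**LEMMA 4.1.** *Let $k\ge1$, and let $(a_j)$ be a sequence in $(0,1]$ with $a_j\to0$ and $\sum a_j^k=\infty$. There are $C^\infty$ functions $f_j$ supported in $(0,1)$, with $|f_j|\le a_j$ and $|f_j'|\le\max|\varphi'|$, for which it is impossible to have*

$$f_j(x)=\Gamma(x,v_j(x))\qquad(0\le x\le1,\ j\text{ large})\tag{4.1}$$

*with $\Gamma:\mathbf R\times\mathbf R^k\to\mathbf R$ Lipschitzian and with functions $v_j:[0,1]\to\mathbf R^k$ whose supremum norms and Lipschitz moduli tend to zero.*

PROOF. We use maximum norms. Put $A=100^k$ and $\delta_l=2^{-l}$ for $l\ge0$. Say that $j$ has *level* $l$ if $\delta_l\le a_j<2\delta_l$. The number $N_l$ of such $j$ is finite, and

$$\sum_lN_l\delta_l^k=\infty.\tag{4.2}$$

Fix a level with $N_l>0$, and write $N=N_l$, $\delta=\delta_l$, and $q=2^l$. Consider arrays $\alpha=(\alpha_{ji})$ with entries in $\{1,\dots,A\}$, indexed by the $j$ of this level and by $i=0,\dots,q-1$. There are $A^{qN}$ arrays. Each defines functions

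$$f_j(x)=\frac\delta A\sum_{i=0}^{q-1}\alpha_{ji}\,\varphi(x/\delta-i)$$

that satisfy the stated bounds. At $x_i=(i+\frac12)\delta$ we have $f_j(x_i)=\delta\alpha_{ji}/A$, while $f_j(x_i\pm\delta/2)=0$.

A *model* of $\alpha$ will mean a representation $f_j(x)=\Gamma(x,v_j(x))$ of these $N$ functions on $[0,1]$ in which $\Gamma$ has Lipschitz modulus $1/A$ in its second argument, and each $v_j$ has supremum norm and Lipschitz modulus at most $1$. Given a model, let $z_{ji}\in\mathbf Z^k$ be the coordinatewise integer part of $v_j(x_i)/\delta$. Call the distinct pairs $(i,z_{ji})$ the *cells* of the model.

If $z_{ji}=z_{j'i}$, then $\|v_j(x_i)-v_{j'}(x_i)\|<\delta$. This gives $|f_j(x_i)-f_{j'}(x_i)|<\delta/A$, and so $\alpha_{ji}=\alpha_{j'i}$. Thus $\alpha$ is determined by the array $(z_{ji})$ together with one label from $\{1,\dots,A\}$ for each cell.

There are at most $(2q+1)^k\le3^{qk}$ possibilities for $z_{j0}$, and $z_{j,i+1}-z_{ji}\in\{-1,0,1\}^k$. Hence there are at most $9^{kqN}$ arrays $(z_{ji})$. The number of $\alpha$ having a model with at most $qN/2$ cells is therefore at most

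$$9^{kqN}A^{qN/2}=90^{kqN}<A^{qN}.$$

We can thus choose $\alpha$ so that each of its models has more than $qN/2$ cells. Doing this at every nonempty level defines all the $f_j$.

Now suppose (4.1) holds, and let $\Lambda\ge1$ be a Lipschitz modulus of $\Gamma$. Replace $v_j$ by $A\Lambda v_j$, and $\Gamma(x,w)$ by $\Gamma(x,w/(A\Lambda))$. We then have a model at every sufficiently high nonempty level. Let $G$ be a compactly supported Lipschitzian function equal to $\Gamma$ on $[-2,2]^{1+k}$, with modulus $\Lambda'>0$, and put

$$\Delta_l(x,w)=2G(x,w)-G(x-\delta_l/2,w)-G(x+\delta_l/2,w).$$

Consider such a level, and let $w=v_j(x_i)$. Then $G(x_i,w)\ge\delta/A$. Since $f_j(x_i\pm\delta/2)=0$ and $\|w-v_j(x_i\pm\delta/2)\|\le\delta/2$, we also have $|G(x_i\pm\delta/2,w)|\le\delta/(2A)$. Hence $\Delta_l(x_i,w)\ge\delta/A$. The function $\Delta_l$ has Lipschitz modulus $4\Lambda'$, so it is at least $\delta/(2A)$ within distance $\eta\delta$ of $(x_i,w)$, where

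$$\eta=\min\{1/2,\ 1/(8A\Lambda')\}.$$

The cubes $\delta\big((i,z)+[0,1)^{1+k}\big)$ belonging to distinct cells $(i,z)$ are disjoint, and each contains a point $(x_i,w)$ of this kind. In each cube, therefore, $\Delta_l\ge\delta/(2A)$ on a set of volume at least $(\eta\delta)^{k+1}$. Consequently

$$\delta_l^{-2}\|\Delta_l\|_{L^2}^2\ge\frac{qN}2\cdot\frac{(\eta\delta)^{k+1}}{4A^2}=\frac{\eta^{k+1}}{8A^2}\,N_l\delta_l^k.\tag{4.3}$$

On the other hand, let $\xi$ be the Fourier variable dual to $x$. The transform of $\Delta_l$ is $4\sin^2(\delta_l\xi/4)\,\widehat G$. Splitting the following sum where $\delta_l|\xi|=1$, we find an absolute constant $C$ with

$$\sum_l16\,\delta_l^{-2}\sin^4(\delta_l\xi/4)\le16\sum_l\min\{\delta_l^2\xi^4,\ \delta_l^{-2}\}\le C\xi^2.$$

Plancherel's theorem now gives

$$\sum_l\delta_l^{-2}\|\Delta_l\|_{L^2}^2\le C\|\partial G/\partial x\|_{L^2}^2<\infty.$$

This contradicts (4.2) and (4.3). ■

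**THEOREM 4.2.** *For each modulus $\omega$ there is a Lipschitzian function $h:\mathbf R^2\to\mathbf R$ such that:*

(a) *$h$ is $C^\infty$ away from the origin, and has value and Fréchet derivative zero at the origin.*

(b) *$\mu_h=O(\omega)$.*

(c) *For each $k\ge1$, $h$ is representable over $\mathbf R^k$ if and only if (1.2) holds.*

PROOF. Let $\mathcal D$ be the set of $k\ge1$ for which (1.2) fails. If $\mathcal D$ is empty take $h=0$. Otherwise put $a_j=\min\{1,\omega(e^{-j-1})\}$ for $j\ge0$, so that $\sum a_j^k=\infty$ for each $k\in\mathcal D$.

Choose a sequence $k_1,k_2,\dots$ in $\mathcal D$ in which each element of $\mathcal D$ occurs infinitely often. Divide the nonnegative integers into consecutive finite blocks, with $\sum a_j^{k_i}\ge1$ on the $i$th block. For each $k\in\mathcal D$, apply Lemma 4.1 to the subsequence formed by the blocks with $k_i=k$. This defines $f_j$ for every $j$, with a bound on $|f_j'|$ that does not depend on $j$. Put

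$$U(s,x)=\sum_{j\ge0}\varphi(s-j+\tfrac12)f_j(x),$$

$$h(y_1,y_2)=\begin{cases}y_1U(-\log y_1,\ y_2/y_1),&y_1>0,\\0,&y_1\le0.\end{cases}$$

The $j$th term of $U$ is supported where $|s-j|<1/2$, and $h$ vanishes outside the sector $0<y_2<y_1$. Hence $h$ is continuous, and it is $C^\infty$ away from the origin. For $y_1>0$, with $s=-\log y_1$ and $x=y_2/y_1$, we have

$$\nabla h(y)=(U-U_s-xU_x,\ U_x),\qquad\langle\nabla h(y),y\rangle=y_1(U-U_s).$$

The gradient is bounded, so $h$ is Lipschitzian. Where $|s-j|<1/2$ we have $|U|+|U_s|\le Ca_j$ and $e^{-j-1}\le y_1\le\|y\|$. Thus for $0<\|y\|\le1$ both $|h(y)|$ and $|\langle\nabla h(y),y\rangle|$ are at most $C\|y\|\,\omega(\|y\|)$. The first bound completes (a), and integrating the second along rays gives (b).

The "if" part of (c) follows from Theorem 3.3. Suppose that $h(y)=\gamma(y,r(y))$ is a representation over $\mathbf R^k$ with $k\in\mathcal D$. Put

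$$\Gamma(x,w)=\gamma((1,x),w),\qquad v_j(x)=e^jr(e^{-j}(1,x)).$$

Since $r(0)=0$ and $r\approx0$, the supremum norms and Lipschitz moduli of the $v_j$ on $[0,1]$ tend to zero. For large $j$, homogeneity gives

$$f_j(x)=e^jh(e^{-j}(1,x))=\Gamma(x,v_j(x)).$$

This is impossible on the subsequence assigned to $k$. ■

For example, $\omega(t)=(1-\log t)^{-1/k}$ gives a function representable over $\mathbf R^{k+1}$ but not over $\mathbf R^k$. A slower modulus shows that infinite-dimensional unknowns cannot be avoided in Corollary 3.4.

**COROLLARY 4.3.** *There is a Lipschitzian function $h:\mathbf R^2\to\mathbf R$, differentiable and semismooth at every point, that is not representable over any finite-dimensional space. Near the origin it is not a component of the implicit function of any admissible equation with $\dim W<\infty$. Nor is it a finite composition of such components and of Lipschitzian, strongly B-differentiable functions between finite-dimensional spaces.*

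PROOF. For $\omega(t)=1/\log(2-\log t)$, condition (1.2) fails for every $k$. Apply Theorem 4.2, and then Propositions 2.6(a) and 2.4(b). ■

Two variables are needed here, since on $\mathbf R$ semismoothness at a point is the same as strong B-differentiability there.

## 5. Application to generalized equations

In this section we show that the equations in Corollary 3.4 can be replaced, in Hilbert spaces, by variational inequalities of a very simple kind. Let $K$ be a closed convex cone in a Hilbert space $X$, with normal cone operator $N_K$ and projector $\Pi_K$. Let $\Phi$ be a $C^1$ function from a neighborhood of the origin in $Y$ to $X$, with $\Phi(0)=0$. Consider

$$0\in u-\Phi(y)+N_K(u).\tag{5.1}$$

This is a problem of the type treated in [18, §4]. Its unique solution is $u(y)=\Pi_K(\Phi(y))$.

The following lemma recovers a homogeneous Lipschitzian function from a projector. As in [2], the idea is to pass to the product of the domain and range spaces. In this section products carry their Hilbert norms.

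**LEMMA 5.1.** *Let $H$ and $Z$ be Hilbert spaces, and let $\gamma:H\to Z$ be homogeneous with Lipschitz modulus $1$. Put $\nu(w)=(\|w\|^2-\|\gamma(w)\|^2)^{1/2}$. There is a closed convex cone $K\subset H\times Z\times\mathbf R$ such that for each $w\in H$*

$$\Pi_K(2w,0,0)=(w,\gamma(w),\nu(w)).$$

PROOF. Put $P(w)=(w,\gamma(w),\nu(w))$ and $Q(w)=(w,-\gamma(w),-\nu(w))$. Let $K$ be the closed convex hull of the cone $P(H)$. For $t>0$, expanding the inequality $\|\gamma(w)-\gamma(tw')\|^2\le\|w-tw'\|^2$ gives

$$\langle w,w'\rangle-\langle\gamma(w),\gamma(w')\rangle\le\tfrac12\big[t^{-1}\nu(w)^2+t\,\nu(w')^2\big].$$

The infimum of the right side over $t$ is $\nu(w)\nu(w')$. Hence $\langle Q(w),P(w')\rangle\le0$ for all $w'$, with equality when $w'=w$. It follows that $Q(w)\in N_K(P(w))$. Since $P(w)+Q(w)=(2w,0,0)$, the assertion follows. ■

**THEOREM 5.2.** *Let $Y$ and $Z$ be Hilbert spaces.*

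(a) *The function $h$ is semismooth if and only if, near the origin, it is a component of the solution of a generalized equation (5.1).*

(b) *If $Y=\mathbf R^n$ and $Z=\mathbf R^m$, then $h$ is strongly semismooth if and only if there are a closed convex cone $K\subset\mathbf R^{n+m+2}$ and a linear map $L$ such that near the origin*

$$h(y)=L\,\Pi_K(y,\|y\|^2,0).$$

(c) *For the function of Corollary 4.3, the space $X$ in* (a) *cannot be finite-dimensional.*

PROOF. Suppose $h=L\circ\Pi_K\circ\Phi$. Put $r(y)=\Phi(y)-\Phi'(0)y$ and $\gamma(y,w)=L\Pi_K(\Phi'(0)y+w)$. Since $\Pi_K$ is homogeneous and Lipschitzian, this represents $h$ over $X$. That proves (c) and, by Proposition 2.4(a), sufficiency in (a). Sufficiency in (b) follows from Corollary 3.5.

Now let $h$ be semismooth. Theorem 3.3, applied as in Corollary 3.4, gives $h(y)=\gamma(y,r(y))$ with $r(y)=c(\|y\|)\in\ell_2$. The function $r$ is $C^1$ near the origin, because $Y$ is a Hilbert space and $c'(0)=0$. Let $\Lambda>0$ be a Lipschitz modulus of $\gamma$, and apply Lemma 5.1 to $\gamma/\Lambda$ on $H=Y\times\ell_2$. Put $\Phi(y)=(y,r(y),0,0)$, and let $L$ be $2\Lambda$ times the coordinate map onto $Z$. Then $L\Pi_K(\Phi(y))=h(y)$, which proves (a).

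For necessity in (b), repeat this argument with $H=\mathbf R^{n+1}$ and $r(y)=\|y\|^2$, using Corollary 3.5. ■

The requirement that $\Phi(0)$ be the vertex of $K$ cannot be dropped. Let $h$ be any Lipschitzian function of bounded support between Hilbert spaces. By Lemma 3.1(a), the function $(\tau,y)\mapsto|\tau|\,h(y/|\tau|)$, taken to be zero for $\tau=0$, is homogeneous and Lipschitzian. Lemma 5.1 then gives $h(y)=L\Pi_K(1,y,0,0)$ for suitable $K$ and $L$. Thus away from the vertex the components of a projector need have no regularity beyond Lipschitz continuity, in keeping with Kruskal's example [13] of a projector that is not directionally differentiable.
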